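# Orienteering on trees, cycles and Kalmanson networks in time nearly linear in n/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Orienteering Problem with service times is NP-hard on paths, cycles and trees. The distances in all these networks satisfy the Kalmanson conditions. We give a deterministic $(1-\varepsilon)$-approximation algorithm for every integer instance that satisfies these conditions in a given order of its $n$ customers. The algorithm respects the time limit exactly. It uses $\tilde O(n/\varepsilon)$ operations and distance look-ups, where $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the largest input number. Under the Strong Exponential Time Hypothesis, no polynomial factor can be saved, even on paths. For the Prize-Collecting TSP on the same instances, we find in the same time a tour that is no longer than the optimum and collects a $(1-\varepsilon)$ fraction of the quota.

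*Keywords:* Routing problem with profit; Approximation scheme; Kalmanson matrix; Tree; Cycle; Conditional lower bound

## 1. Introduction

In a Traveling Salesman Problem with profits, the salesman chooses which customers to serve. The Orienteering Problem (OP) asks for the largest profit within a time limit. The Prize-Collecting TSP (PCTSP) asks for the shortest tour that meets a profit quota. Angelelli, Bazgan, Speranza and Tuza [3] gave fully polynomial time approximation schemes (FPTAS) for both problems on paths, cycles and trees. We strengthen their theorem on OP, both in running time and in the class of networks. A single algorithm covers

- customers on a path, a star, a tree or a cycle;
- customers and depot on one face of a planar network;
- more generally, customers whose distances form a Kalmanson matrix.

The remainder of this section fixes notation, reviews the literature and describes the results. Section 2 proves the lower bound and recalls two properties of Kalmanson matrices. Section 3 develops the main tool, which approximates the minimum of many time–profit curves without inspecting each of them. Section 4 derives the approximation schemes.

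### 1.1. Problem definitions

The depot has index $0$ and the customers have indices $1,\dots,n$. Customer $i$ has a profit $p_i$ and a service time $s_i$, and may be passed without being served. The shortest traveling time between $i$ and $j$ is $d(i,j)$. It is symmetric and satisfies the triangle inequality. All these numbers are integers between $0$ and $W$, where $W\ge2$.

For a set $S$ of customers, $P_S$ is its total profit. The least duration of a tour from the depot that serves $S$, service included, is $TSP_S$. The two problems are

$$\text{OP:}\quad \max\{P_S: TSP_S\le T_{\max}\},\qquad\qquad \text{PCTSP:}\quad\min\{TSP_S: P_S\ge P_{\min}\}.$$

In a *Kalmanson instance*, the given numbering satisfies

$$\max\{d(i,j)+d(k,l),\ d(i,l)+d(j,k)\}\le d(i,k)+d(j,l)\qquad(0\le i<j<k<l\le n).\tag{K}$$

Looking up a distance takes one step, as does arithmetic on integers of $O(\log(nW/\varepsilon))$ bits. We take $1/\varepsilon$ to be an integer. The notation $\tilde O$ hides a polynomial in $\log(nW/\varepsilon)$.

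### 1.2. Earlier results for special networks

The schemes of [3] for OP take time $O(n^3/\varepsilon)$ on paths, $O(n^4/\varepsilon)$ on cycles and $O(n^5/\varepsilon^2)$ on trees. On trees, OP is a tree knapsack problem, and the left–right dynamic program of Johnson and Niemi [15] gives time $\tilde O(n^2/\varepsilon)$. Coene et al. [11] approximate all efficient cost–profit pairs on trees and extend their results to Kalmanson matrices. Theirs is the closest earlier work in scope. Buchin et al. [7] give an approximation scheme for networks of bounded treewidth.

On stars, OP is the knapsack problem. Chan [8] approximates it in time $\tilde O(n^{3/2}/\varepsilon)$. Chen et al. [9] and Mao [19] obtain $\tilde O(n+\varepsilon^{-2})$, and the exponent 2 has since been lowered to that of $(\min,+)$-convolution [10].

When the visiting order is fixed, OP becomes a constrained path problem in an acyclic digraph. Approximation algorithms for restricted shortest paths were accelerated by Ashvinkumar et al. [5], and Ashvinkumar [4] reached time nearly linear in the number of arcs. Trees and cycles can be encoded with $O(n)$ arcs, so progress of this kind bears directly on them. A general Kalmanson matrix has $\Theta(n^2)$ free parameters, and its digraph has $\Theta(n^2)$ arcs. Rounding the profits and applying matrix searching [2,13] for each profit value avoids building this digraph, but still takes time $\tilde O(n^2/\varepsilon)$.

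### 1.3. Our results

Our main result, Theorem 10, is an FPTAS for OP on Kalmanson instances with running time $\tilde O(n/\varepsilon)$. For instance, if $1/\varepsilon\le n^{0.99}$ and $W$ is polynomial in $n$, it reads only $o(n^2)$ entries of the distance matrix. Table 1 lists the consequences.

**Table 1.** Time for a $(1-\varepsilon)$-approximation of OP with service times.

| Network | Angelelli et al. [3] | This paper |
|---|---|---|
| Path | $O(n^3/\varepsilon)$ | $\tilde O(n/\varepsilon)$ |
| Cycle | $O(n^4/\varepsilon)$ | $\tilde O(n/\varepsilon)$ |
| Tree | $O(n^5/\varepsilon^2)$ | $\tilde O(n/\varepsilon)$ |
| Planar, $N$ vertices, depot and customers on one face | – | $\tilde O(N+n/\varepsilon)$ |
| Kalmanson matrix, order given | – | $\tilde O(n/\varepsilon)$ |

Under the Strong Exponential Time Hypothesis (SETH), Theorem 1 shows that the exponent of $n/\varepsilon$ is optimal already on paths, for every polynomial relation between $n$ and $1/\varepsilon$. In particular, under SETH, the knapsack bounds of the form $\tilde O(n+\varepsilon^{-c})$ do not extend to paths.

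The results have two limitations. Unlike the OP bounds of [3], ours contain powers of $\log W$. Also, our result for PCTSP (Corollary 12) relaxes the quota rather than the duration, so it does not replace the PCTSP scheme of [3].

Standard schemes commit an error at each of $n$ stages, and so must work with precision $\varepsilon/n$. We store piecewise linear curves and give each part of a curve an error allowance that depends on the binary expansion of its slope. A significant error is committed only when the allowance grows, and there are only logarithmically many allowances. The simplification is also arranged so that each piece of a curve is examined in only logarithmically many directions, all fixed in advance. This makes it compatible with matrix searching.

Several ideas come from earlier work. Trimming without accumulation of error was achieved for Subset Sum by Kellerer et al. [17]. Approximating whole value functions is the viewpoint of [8]. Lemma 3 is standard matrix searching [2,13], the chains of slopes are the update sequences of Fenwick [12], and the blocks of Section 4 follow Bentley and Saxe [6].

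## 2. Conditional hardness and reduction to ordered tours

### 2.1. Path networks with service times

We use the Direct-OR theorem of Abboud et al. [1]. Assume SETH and let $\gamma,\eta>0$. Then there is a constant $c$ for which the following problem cannot be solved in time $O(N^{1+\gamma-\eta})$.

OR OF SUBSET SUM
**Input:** $N$ Subset Sum instances, each with at most $c\log N$ numbers and a target of size $O(N^\gamma)$.
**Output:** Whether some instance has a solution.

**Theorem 1.** *Assume SETH and fix rationals $\gamma>0$ and $0<\eta<1$. No algorithm finds a $(1-\varepsilon)$-approximation of OP on paths with service times in time $O((n/\varepsilon)^{1-\eta})$, even if $1/\varepsilon=\lceil n^\gamma\rceil$ and $W$ is polynomial in $n$.*

**Proof.** Let instance $j\in\{1,\dots,N\}$ have target $\tau_j\le\tau$ and at most $k$ numbers, none larger than $\tau_j$. Pad it with zeros to $2k$ numbers. It has a solution if and only if it has one with exactly $k$ numbers.

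For each number $z$ of instance $j$, put a customer at distance $kj$ from the depot, with

$$p=2k^2\tau+k(z+\tau)-\tau_j,\qquad s=p+2(N-j).$$

These customers form group $j$ and are joined by edges of length zero. Let $Q=2k^3\tau+k^2\tau$ and $T_{\max}=Q+2kN$. A set $S$ of $k$ customers from group $j$ has $P_S=Q+k(\sum z-\tau_j)$ and $TSP_S=P_S+2kN$. A solution of instance $j$ therefore gives a feasible tour of profit $Q$.

Conversely, let $S$ be feasible with $P_S\ge Q$. Every profit lies in $[2k^2\tau,\,2k^2\tau+2k\tau]$, so $|S|\ge k$. If $j$ is the farthest group met by $S$, then

$$TSP_S\ge 2kj+P_S+2|S|(N-j)\ge T_{\max}.$$

Equality must hold throughout. Hence $S$ lies in group $j$ and $P_S=Q$. This forces $|S|=k$, so $S$ solves instance $j$.

An approximation with $\varepsilon<1/Q$ thus decides the problem. Add customers of zero profit until $n^\gamma>Q$. Then $n=N\log^{O(1)}N$ and $n/\varepsilon=N^{1+\gamma}\log^{O(1)}N$, and the Direct-OR theorem applies. □

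### 2.2. Kalmanson networks

Kalmanson [16] proved that under (K) the tour that follows the numbering is a shortest Hamiltonian tour. Since (K) passes to principal submatrices, we have the following.

**Lemma 2** ([16]). *In a Kalmanson instance, $TSP_S$ is attained by serving $S$ in increasing order.*

**Lemma 3.** *In a Kalmanson instance, let $m$ pairs $(i_t,c_t)$ of an index and an integer be given, with a priority order for ties. After $O(m\log(2m)\log(2n))$ preprocessing, the pair minimizing $c_t+d(i_t,j)$ can be found in time $O(\log(2m))$ for any $j>\max_t i_t$.*

**Proof.** By (K), $d(i,j)-d(i',j)$ is nonincreasing in $j$ for $i<i'<j$. So one pair beats another on an initial or final segment of the values of $j$, and each pair beats all others on an interval. Compute the list of these intervals recursively for each half of the pairs. Merge the two lists with one binary search in each interval of their common refinement. A query is a binary search in the final list. □

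## 3. Profiles and their compression

Fix positive integers $L$ and $\delta$, and put $M=2^L$. Intervals are sets of consecutive integers. Lines have integer coefficients and slopes in $[0,M]$. The words "above" and "below" allow equality.

### 3.1. Sound profiles

A *profile* is a function $g:\mathbb Z\to\mathbb Z$ whose slopes $\Delta g(x)=g(x+1)-g(x)$ lie in $[0,M]$. A *run* is a maximal interval on which $g$ is affine. Profiles are stored as lists of runs.

The *rank* $\nu(\lambda)$ of a slope $\lambda$ is the largest $k\le L+1$ such that $2^{k-1}$ divides $\lambda$. For $0<\alpha<M$, put $\alpha^+=\alpha+2^{\nu(\alpha)-1}$. Then

$$\nu(\lambda)<\nu(\alpha)<\nu(\alpha^+)\qquad\text{for }\alpha<\lambda<\alpha^+ .$$

The *chain* of a positive slope $\alpha$ is $\alpha,\alpha^+,\alpha^{++},\dots,M$. Ranks increase along it, so it has at most $L+1$ members. The intervals $[\alpha,\alpha^+]$ with $\alpha$ of a given rank are disjoint.

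We call $x$ a *corner* of $g$ if $\Delta g(x-1)<\Delta g(x)$. A corner has rank $\rho_g(x)=0$. Every other $x$ has rank

$$\rho_g(x)=\max\{\nu(\lambda):\Delta g(x)\le\lambda\le\Delta g(x-1)\}.$$

A *$\lambda$-valley* of $g$ is an interval $[a,b]$, possibly a single point, on which $g$ has slope $\lambda$ and for which $\Delta g(a-1)<\lambda<\Delta g(b)$. Its ends are corners.

**Definition 4.** Let $h:\mathbb Z\to\mathbb Z$ be nondecreasing. A point $(x,y)$ is *$k$-good* if $y\ge h(x-k\delta)$. A profile $g$ is *sound for $h$* if

- (S1) every $\lambda$-valley contains an $x$ such that $(x,g(x))$ is $(L-\nu(\lambda))$-good;
- (S2) every point $(x,g(x))$ is $(L+\rho_g(x))$-good.

In the application, $h(x)$ represents the time needed to collect profit $x$. A sound profile overstates the profit by at most $(2L+1)\delta$. We will often use the rule

$$(x,y)\text{ is $k$-good},\quad x'\le x+\delta,\quad y'\ge y\quad\Longrightarrow\quad (x',y')\text{ is $(k+1)$-good}.\tag{1}$$

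**Lemma 5.** *Let $f$ and $g$ be profiles.*

(*i*) *If $f(x)=g(x)$ and $f\le g$ at $x\pm1$, then $\rho_f(x)\ge\rho_g(x)$.*

(*ii*) *Let $[a,b]$ be a $\lambda$-valley of $f$, with $f\le g$ on $[a-1,b+1]$. Every maximal nonempty subinterval of $[a,b]$ on which $f=g$ is a $\lambda$-valley of $g$.*

(*iii*) *The minimum of finitely many profiles that are sound for $h$ is sound for $h$.*

**Proof.** In (*i*) we have $\Delta f(x)\le\Delta g(x)$ and $\Delta f(x-1)\ge\Delta g(x-1)$. In (*ii*), $g$ lies strictly above the line of the valley at both neighbors of the subinterval. For (*iii*), apply (*i*) or (*ii*) to a profile that attains the minimum at the given point, or somewhere in the given valley. □

A *patch* for $f$ is a profile $\omega$ restricted to an interval $[a,b]$, with $\omega(a)\ge f(a)$ and $\omega(b)\ge f(b)$. Applying it replaces $f$ by $\min(f,\omega)$ on $[a,b]$, which gives a profile. Its *new points* are the points $(x,\omega(x))$ with $\omega(x)<f(x)$. We use two kinds of patches.

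- A *cut* is a line of slope $\lambda$ whose new points are $(L+\nu(\lambda))$-good.
- A *wedge* is the maximum of two lines of slopes $\alpha$ and $\alpha^+$ whose new points are $(L-\nu(\alpha)+1)$-good.

**Lemma 6.** *Applying finitely many cuts and wedges simultaneously to a sound profile $f$ gives a sound profile $f^*$.*

**Proof.** Lemma 5 settles unchanged points, and valleys that contain an unchanged point.

A changed point is a new point of some patch and lies strictly inside its interval. If the patch is a wedge, the point is $L$-good. If it is a cut of slope $\lambda$, the point has rank at least $\nu(\lambda)$ by Lemma 5(*i*). So (S2) holds.

Now let $J$ be a $\lambda$-valley of $f^*$ consisting of changed points. Take a patch $\omega$ that meets $f^*$ in $J$, and a maximal subinterval of $J$ on which $\omega=f^*$. This subinterval avoids the ends of the patch, so it is a $\lambda$-valley of $\omega$, as in Lemma 5(*ii*). Hence $\omega$ is a wedge with $\alpha<\lambda<\alpha^+$. Since $\nu(\lambda)\le\nu(\alpha)-1$, its new points satisfy (S1). □

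The last operation may raise the profile slightly.

**Lemma 7.** *Let $f$ be sound, $a<b$ and $0\le\alpha<M$. Suppose that, on $[a,b]$, the only minimizer of $f(x)-\alpha x$ is $a$ and the only minimizer of $f(x)-(\alpha+1)x$ is $b$. Replace $f$ on $[a,b]$ by the tent*

$$f^*(x)=\min\{f(a)+(\alpha+1)(x-a),\ f(b)-\alpha(b-x)\}.$$

*Then $f^*\le f+(b-a)$. If the points of the tent with $a<x<b$ are $(L+1)$-good, then $f^*$ is sound.*

**Proof.** The average slope of $f$ on $[a,b]$ lies strictly between $\alpha$ and $\alpha+1$. So $b\ge a+2$, and $f^*=f$ at $a$ and $b$. The stated inequality follows from $f(x)\ge f(a)+\alpha(x-a)$.

By integrality, $\Delta f(a)\ge\alpha+1$ and $\Delta f(b-1)\le\alpha$. Thus $f^*\le f$ at $a+1$ and $b-1$, and Lemma 5 settles all points and valleys outside $(a,b)$.

The tent is concave, so points in $(a,b)$ have positive rank and satisfy (S2). A valley meeting $(a,b)$ would have to contain $[a,b]$, because its ends are corners. This is impossible, since the average slope is not an integer. □

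### 3.2. The minimum of a block of profiles

In the next theorem, the time spent on an index $j$ depends only logarithmically on the number of profiles. Here $\tilde O$ also hides powers of $L$ and $\log(m\kappa\delta)$.

**Theorem 8.** *Consider a Kalmanson instance, a set $B$ of indices and an integer $\kappa\ge1$. Let profiles $g_i$, $i\in B$, be given on $[0,\kappa\delta]$, with $m$ runs in total. They can be preprocessed in time $\tilde O(m+|B|\kappa)$ so that the following holds. For any $j>\max B$, put $g=\min_{i\in B}(g_i+d(i,j))$. In time $\tilde O(\kappa)$ one can compute, on $[0,\kappa\delta]$, a profile $f$ such that*

(*i*) *$f$ has $O(L\kappa)$ runs on $[0,\kappa\delta]$;*

(*ii*) *$f\le g+\delta$, and $f=g$ outside $(0,\kappa\delta)$;*

(*iii*) *if every $g_i+d(i,j)$ is sound for $h$, then so is $f$.*

**Proof.** Split $[0,\kappa\delta]$ into $\kappa$ windows $[l,r]$ with $r=l+\delta$. We start with $f=g$, which is sound by Lemma 5 under the hypothesis of (*iii*). We then modify $f$ strictly inside each window. The intermediate functions serve only the proof, and the algorithm computes just the final one.

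Fix $j$ and a window. From now on, write $g_i$ for $g_i+d(i,j)$ and call these functions the *inputs*. An *input point* is a point $(x,g_i(x))$ with $l\le x\le r$. It is *inner* if $l<x<r$. Its rank is taken in $g_i$, and runs are truncated to the window. A point $(x,y)$ has *height* $y$ and *$\lambda$-value* $y-\lambda x$.

**Preprocessing.** Form the following sets of input points. The values for which each set will be searched are given in brackets.

- The points with $x=l$, and the points with $x=r$ [height].
- $K_k$, for $0\le k\le L$: the inner points of rank at most $k$ [height].
- $R_\lambda$: the ends of runs of slope $\lambda$ [$\lambda$-value].
- $Q_\alpha$: the inner corners such that $\alpha$ belongs to the chain of $\Delta g_i(x-1)+1$ and $\alpha<\Delta g_i(x)$ [$\alpha$-value and $\alpha^+$-value].
- $E_\mu$, for $0<\mu<M$: the inner points of rank $\nu(\mu)$ that satisfy $\Delta g_i(x)\le\mu\le\Delta g_i(x-1)$ and precede all inner corners of their input [$\mu$-value].

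Of the points strictly inside a run, it suffices to store the first. Each stored point belongs to $O(L)$ sets, and membership does not depend on $j$. Keep the nonempty sets in a search tree and apply Lemma 3 to each. Over all windows this takes time $\tilde O(m+|B|\kappa)$. A *query* then returns the leftmost or rightmost point of least value in a set in time $\tilde O(1)$.

In particular, we know $g(l)$, $g(r)$ and

$$v=\min\{g(r),\ \text{least height in }K_0\}.$$

Corners are $L$-good. So (1) gives:

$$\text{if }v<g(r),\text{ every point over the window of height at least $v$ is $(L+1)$-good.}\tag{2}$$

**Step 1. Wedges under the corners.** For each nonempty $Q_\alpha$, let $q$ be its leftmost point of least $\alpha$-value, and let $q'$ be a point of least $\alpha^+$-value. Then $q'$ is not to the left of $q$. Let $\omega_\alpha$ be the maximum of the line of slope $\alpha$ through $q$ and the line of slope $\alpha^+$ through $q'$, restricted to the interval from $q$ to $q'$. It passes through both points.

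The point $q$ is by itself an $\alpha$-valley of its input, so it is $(L-\nu(\alpha))$-good. By (1), $\omega_\alpha$ is a wedge. Apply all these wedges. All their points have height at least $v$.

Call a point *$\lambda$-critical* if it is $(r,g(r))$, or lies on an input run of slope $\lambda$, or lies on some $\omega_\alpha$ with $\alpha\le\lambda\le\alpha^+$. Critical points lie above the graph of $f$. Let $\ell_\lambda$ be the lowest line of slope $\lambda$ through a $\lambda$-critical point. Let $a_\lambda$ and $b_\lambda$ be the first and last abscissae of $\lambda$-critical points on it. At most $L$ wedges are involved, so $O(L)$ queries give $\ell_\lambda$, $a_\lambda$ and $b_\lambda$. We need three facts.

(F1) *Let an input point have $x=r$, or be inner with $\Delta g_i(x-1)\le\lambda\le\Delta g_i(x)$. Then it lies above $\ell_\lambda$, and it is $\lambda$-critical if it lies on $\ell_\lambda$.*

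This is immediate unless the point is inner and both inequalities are strict. In that case the point belongs to some $Q_\alpha$ with $\alpha\le\lambda<\alpha^+$, so it lies above both lines of $\omega_\alpha$. If it is to the left of $q$, its $\lambda$-value exceeds that of $q$. If it is to the right of $q'$, its $\lambda$-value exceeds that of $q'$. Otherwise it lies above a point of $\omega_\alpha$.

(F2) *An input point with $x<r$ and $\Delta g_i(x)\le\lambda$ lies above $\ell_\lambda$.*

(F3) *An input run that lies on $\ell_\lambda$ reaches height at least $v$. Consequently $\ell_\lambda(b_\lambda)\ge v$.*

To prove both, follow the input to the right, within the window, as long as its slope is at most $\lambda$. The $\lambda$-value does not increase. We stop at $r$ or at a corner, hence at height at least $v$, and (F1) applies there. This proves (F2). If we started on $\ell_\lambda$, every step had slope exactly $\lambda$, which proves (F3).

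**Step 2. The part below height $v$.** We build a function $A$, the minimum of $O(L)$ lines, and make cuts along some of these lines. For $k=L,L-1,\dots,0$ we maintain two invariants on the window:

- (I1) $\min(f,v)\le A$;
- (I2) every input point $(x,y)$ with $y<\min(A(x),v)$ is inner and has rank at most $k$.

If an input point $(x,g_i(x))$ has height less than $v$, then $x<r$ and $g_i$ has no corner in $(l,x]$. So $g_i$ is concave on $[l,x+1]$.

Initially $A$ is the line of slope $M$ through $(l,g(l))$, and (I1) holds. A point as in (I2) is then inner. It has $\Delta g_i(x-1)<M$ by concavity, and $\Delta g_i(x)>0$ by (F2) and (F3) with $\lambda=0$. Thus (I2) holds for $k=L$.

Suppose the invariants hold for some $k\ge1$. Let $w\le v$ be the minimum of $g(r)$ and the heights in $K_k$. Put $\bar A=\min(A,w)$. The invariants give

$$\min(f,w)\le\bar A\le g,\qquad \bar A(l)=g(l).\tag{3}$$

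Let $u_\lambda$ be the lowest line of slope $\lambda$ that lies above $\bar A$ on the window. We have $\ell_0\ge v\ge u_0$ and $\ell_M\le u_M$. Bisection over the multiples of $2^k$ therefore finds two of them, $\alpha$ and $\beta=\alpha+2^k$, with

$$\ell_\alpha\ge u_\alpha,\qquad \ell_\beta\le u_\beta .$$

Let $\mu=\alpha+2^{k-1}$. Add to $A$ the lines $\ell_\alpha$ and $u_\beta$. If $E_\mu$ is nonempty, also add the lowest line of slope $\mu$ through a point of $E_\mu$.

*The cuts.* Let $\ell$ be $\ell_\alpha$ or $u_\beta$, and let $\lambda$ be its slope. Then $\ell\ge\bar A$ and $\ell\ge\ell_\lambda$, so $\ell$ is a patch on $[l,b_\lambda]$. By (3), its new points have height at least $w$. If there are any, then $w<g(r)$, so $w$ is the height of a point of $K_k$. By (1), the new points are then $(L+k+1)$-good. Since $\nu(\lambda)\ge k+1$, the patch is a cut, and we apply it.

*Invariant* (I1). Now $\ell\ge f$ up to $b_\lambda$, and $\ell\ge v$ beyond it by (F3). Next consider the line of slope $\mu$, which passes through a point of some input $g_i$. By concavity, it lies above $g_i\ge f$ up to the first inner corner of $g_i$, or up to $r$ if there is none. From there on its height is at least $v$.

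*Invariant* (I2). Let $(x,y)$ be a point of $g_i$ strictly below both $v$ and the new $A$. It belongs to $K_k$, so $y\ge w$. Let $u_\beta$ touch $\bar A$ at $z$. Then $u_\beta(z)\le w\le y<u_\beta(x)$, so $z<x$. By (3), $g_i(z)\ge u_\beta(z)$. Concavity therefore gives $\Delta g_i(x-1)<\beta$. Since $y<\ell_\alpha(x)$, (F2) gives $\Delta g_i(x)>\alpha$.

The only slope of rank $k$ between $\alpha$ and $\beta$ is $\mu$. If the point had rank $k$, it would belong to $E_\mu$ and lie above the third line, a contradiction. So its rank is at most $k-1$.

When $k=0$, no point as in (I2) is left, because corners have height at least $v$. Hence all inputs lie above $\min(A,v)$. So do all wedges and cuts. Together with (I1), this yields

$$\min(f,v)=\min(A,v).\tag{4}$$

**Step 3. Finding minimizers.** Suppose that we know $f(c)\le v$ for some $c$ in the window. We claim that the first and last minimizers of $f(x)-\lambda x$ on $[c,r]$ are

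$$\begin{cases}c\text{ and }c&\text{if }f(c)<\ell_\lambda(c),\\ c\text{ and }\max(c,b_\lambda)&\text{if }f(c)=\ell_\lambda(c),\\ a_\lambda\text{ and }b_\lambda&\text{if }f(c)>\ell_\lambda(c),\end{cases}\tag{5}$$

and that in the last two cases they lie on $\ell_\lambda$. The proof remains valid if further cuts are applied.

Let $x>c$ be the first or last minimizer. The point $(x,f(x))$ lies on an input, or strictly inside a wedge, or strictly inside a cut.

- On an input, it satisfies the hypothesis of (F1).
- Strictly inside $\omega_\alpha$, minimality forces $\alpha\le\lambda\le\alpha^+$, so the point is critical.
- Strictly inside a cut, minimality forces the cut to have slope $\lambda$. Then both $x-1$ and $x+1$ are minimizers, which is impossible.

So the point lies above $\ell_\lambda$, and it is critical if it lies on $\ell_\lambda$. Conversely, critical points lie above the graph of $f$. This proves the first two cases. It also proves the third, once we know that $a_\lambda>c$ there.

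In the third case, suppose $a_\lambda\le c$. The critical point on $\ell_\lambda$ at $a_\lambda$ then has height less than $v$, so it lies on an input run of slope $\lambda$. By (F3), this run extends beyond $c$. Hence $f(c)\le\ell_\lambda(c)$, a contradiction.

**Step 4. The rest of the window.** We first choose a starting point $c$. If $f(l)=v$, let $c=l$. Otherwise use (4) to find the last $e$ with $f(e)<v$, and put $\sigma=v-f(e)\le M$.

- If $e$ minimizes $f(x)-\sigma x$ on $[e,r]$, let $c=e$.
- If not, take the line of slope $\sigma$ through $(e,f(e))$, from $e$ up to a minimizer. Its new points have heights in $[v,g(r))$, so it is a cut by (2). Apply it and let $c=e+1$. Now $f(c)=v$.

In all cases $f=\min(A,v)$ on $[l,c]$.

By binary search with (5), find the largest slope $\alpha$ for which $c$ minimizes $f(x)-\alpha x$ on $[c,r]$. The choice of $c$ ensures that

$$f(c)+\alpha\ge v.\tag{6}$$

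Let $x_0$ be the last minimizer for $\alpha$. If $x_0<r$, then $\alpha<M$. In that case let $\beta_1=\alpha+1,\beta_2,\dots,\beta_t=M$ be the chain of $\alpha+1$, and let $x_s$ be the first minimizer of $f(x)-\beta_sx$ on $[c,r]$. Then $x_0\le x_1\le\dots\le x_t$ and $x_1>c$. All these points, with their heights, are obtained from (5).

We now make the following replacements. If $x_0=r$, only the first is needed.

1. On $[c,x_0]$, use the line of slope $\alpha$ through $(c,f(c))$. It lies below $f$. By (6), its new points have heights in $[v,g(r))$, so it is a cut by (2).

2. On $[x_s,x_{s+1}]$, for $1\le s<t$, use the maximum of the lines of slopes $\beta_s$ and $\beta_{s+1}$ that support $f$ from below on $[c,r]$. It meets $f$ at both ends. Since $x_s>c$ is a first minimizer, $\Delta f(x_s-1)<\beta_s$. If the patch has new points, the longest interval that starts at $x_s$ and on which $f$ has slope $\beta_s$ ends before all of them. This interval is then a $\beta_s$-valley of $f$. By (S1) and (1), the patch is a wedge.

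3. On $[x_0,x_1]$, if $x_0<x_1$, use the tent of Lemma 7. The choice of $x_0$ and $x_1$ gives its hypotheses on minimizers. By (6), the points of the tent to the right of $x_0$ have height at least $v$, and $g(r)\ge f(x_1)>v$. So they are $(L+1)$-good by (2).

On $[x_t,r]$, the function $f$ already has constant slope $M$.

The function $f$ is now known on the whole window, where it has $O(L)$ runs. Lemmas 6 and 7 show that it is sound. Only the tent can raise it, and by at most $\delta$. The algorithm made $O(L^3)$ queries and a number of other operations polynomial in $L$. None of its choices depends on $h$. Summing over the windows completes the proof. □

## 4. Fully polynomial-time approximation scheme

Put $T=(2n+1)W$, an upper bound on every $TSP_S$. Both routing problems are handled through the following lemma.

**Lemma 9.** *Given a Kalmanson instance and an integer $1\le U\le 2nW$, one can construct in time $\tilde O(n/\varepsilon)$ a nondecreasing integer function $D$ on $[0,U]$, which can be evaluated in time $\tilde O(n)$, such that*

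(*i*) *$D(q)\le TSP_S$ for every $S$ with $P_S\ge q$;*

(*ii*) *for any $q$ with $D(q)\le T$, a set $S$ with $TSP_S\le D(q)$ and $P_S\ge q-\varepsilon U$ can be found in time $\tilde O(n/\varepsilon)$.*

**Proof.** Let $\delta=U$ and $C=nU+1$. Let $M=2^L$ be the least power of two that is at least $C(T+1)$, and let $\kappa=(2L+1)/\varepsilon$. Then $L=O(\log(nW))$. We multiply times by $C$, which preserves (K), and profits by $\kappa$. Define

$$h_j(x)=\min_S\big\{C\,(TSP_S-d(j,0))+M\max(0,\ x-\kappa P_S)\big\},\tag{7}$$

where $S$ ranges over the sets with largest element $j$, and $S=\emptyset$ for $j=0$. By Lemma 2,

$$h_j(x)=Cs_j+\min_{i<j}\{h_i(x-\kappa p_j)+Cd(i,j)\}\qquad(j\ge1).$$

**Construction.** We compute profiles $g_0=h_0,g_1,\dots,g_n$ in this order. A *block* is a set of indices of the form $\{a2^k,\dots,(a+1)2^k-1\}$. As soon as all profiles of a block are known, we preprocess it by Theorem 8.

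To obtain $g_j$, split $\{0,\dots,j-1\}$ into $O(\log n)$ blocks. Let $f_B$ be the profile returned for block $B$ and index $j$, and put

$$g_j(x)=Cs_j+\min_B f_B(x-\kappa p_j).$$

Every $g_j$ is constant on $(-\infty,0]$, and all shifts are to the right. It therefore suffices to store the profiles on $[0,\kappa\delta]$.

By Theorem 8(*i*), each $g_j$ has $\tilde O(\kappa)$ runs there and is computed in time $\tilde O(\kappa)$. The blocks have total size $O(n\log n)$. Hence the total time, preprocessing included, is $\tilde O(n\kappa)=\tilde O(n/\varepsilon)$.

Soundness is preserved when $g$ and $h$ are translated together, and when $h$ is lowered. By induction, Theorem 8 and Lemma 5(*iii*) show that $g_j$ is sound for $h_j$ and that $g_j\le h_j+j\delta$. Define

$$D(q)=\Big\lfloor \tfrac1C\min_{0\le j\le n}\big(g_j(\kappa q)+Cd(j,0)\big)\Big\rfloor .$$

**Proof of (*i*).** Use the term of $S$ in (7), together with $j\delta<C$.

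**Proof of (*ii*).** Let $j$ attain the minimum. By (S2), the point $(\kappa q,g_j(\kappa q))$ is $(2L+1)$-good. Since $(2L+1)\delta=\kappa\varepsilon U$, some set $S$ satisfies

$$C\cdot TSP_S+M\max(0,\ \kappa q-\kappa\varepsilon U-\kappa P_S)<C\,(D(q)+1)\le M .\tag{8}$$

The maximum is an integer, so it is zero. Thus $P_S\ge q-\varepsilon U$ and $TSP_S\le D(q)$.

It remains to find $S$. In Section 3, each instance of (S1) or (S2) is deduced from a single such instance for an earlier profile, chosen without reference to $h$. Follow these choices backward from the point $(\kappa q,g_j(\kappa q))$ until $g_0$ is reached. The positive indices of the profiles $g_i$ visited form a set $S$. The deductions along the way remain valid when each $h_i$ is replaced by the single term of (7) that belongs to $S\cap[1,i]$. Hence this $S$ satisfies (8).

To follow the choices through a profile $f_B$, we repeat its construction with all intermediate functions written out window by window. The minimum of the inputs, before and after Step 1, is a lower envelope of $\tilde O(|B|\kappa)$ segments. The lower envelope of $m$ segments can be computed in time $O(m\log m)$ [14]. The other $O(L)$ operations in each window, and the backward choices, are linear scans. So one backward step takes time $\tilde O(|B|\kappa)$.

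After a step to an index $i\in B$, only blocks contained in $[0,i-1]$ occur. No block is therefore used twice, and the total time is $\tilde O(n/\varepsilon)$. □

### 4.1. Orienteering problem

**Theorem 10.** *On Kalmanson instances with service times, OP has a deterministic FPTAS with running time $\tilde O(n/\varepsilon)$. It returns a tour of duration at most $T_{\max}$ and profit at least $(1-\varepsilon)OPT$.*

**Proof.** We may assume $T_{\max}\le T$. Delete every customer $i$ with $2d(0,i)+s_i>T_{\max}$, which preserves (K). If no customer of positive profit remains, return the empty tour. Otherwise the largest remaining profit $p^*$ satisfies $p^*\le OPT\le np^*$.

For each $U=2^kp^*$ with $0\le k\le\lceil\log_2n\rceil$, apply Lemma 9 with accuracy $\varepsilon/2$. Find by binary search the largest $q\le U$ with $D(q)\le T_{\max}$, and recover the corresponding set. Every such set is feasible, and we return the most profitable one, served in increasing order.

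One of the values tried satisfies $OPT\le U\le2\,OPT$. For this value, Lemma 9(*i*) gives $q\ge OPT$. By Lemma 9(*ii*), the profit is at least $OPT-\varepsilon U/2\ge(1-\varepsilon)OPT$. □

**Corollary 11.** *Let a connected plane network with $N$ vertices have the depot and all $n$ customers on one face. Then OP with service times has a $(1-\varepsilon)$-approximation in time $\tilde O(N+n/\varepsilon)$, where $\tilde O$ also hides powers of $\log N$. In particular, the time is $\tilde O(n/\varepsilon)$ on paths, cycles, trees and outerplanar networks with $n+1$ vertices.*

**Proof.** Number the customers by first appearance along the boundary walk of the face, starting at the depot. For $i<j<k<l$, a shortest $i$–$k$ path and a shortest $j$–$l$ path share a vertex, by planarity. Recombining them at this vertex in the two possible ways gives (K).

Klein's data structure [18] is built in time $O(N\log N)$. It returns the distance from a vertex of the chosen face to any other vertex in time $O(\log N)$. Use it for the look-ups in Theorem 10. □

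### 4.2. Prize collecting TSP

**Corollary 12.** *For a feasible Kalmanson instance of PCTSP with service times, one can find in time $\tilde O(n/\varepsilon)$ a tour whose duration is at most the optimum and whose profit is at least $(1-\varepsilon)P_{\min}$.*

**Proof.** If $P_{\min}=0$, return the empty tour. Otherwise apply Lemma 9 with $U=q=P_{\min}$. By part (*i*), $D(q)$ is at most the optimum, and hence at most $T$. Part (*ii*) gives the tour. □
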